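\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\y{\mathbf y}
\def\X{\mathbf X}
\def\x{\mathbf x}
\def\m{\mathbf m}
\def\V{\mathbf V}
\def\one{\mathbf 1}
\def\EE{\mathbb E}
\def\bb{\boldsymbol\beta}
\def\bg{\boldsymbol\gamma}
\def\sfN{\textsf{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{The Running Time of an EM Algorithm\\ for Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the worst-case running time of the EM algorithm of \citet{WLJ} for spike-and-slab regression. Its fast implementation relies on the experience that few variables enter or leave the model after the first iterations. We prove that the total number of such changes is polynomially bounded for every standardized design, every response and every initial model. For fixed, well-separated prior variances and $p\le n$, the largest possible number of iterations is $n^{2+o(1)}$. The lower bound holds with the default hyper-parameters and the empty initial model. Standardization is essential: without it the algorithm can take exponentially many iterations, and predicting whether it selects a given variable is PSPACE-hard. The upper bounds and the hardness result extend to the Bayesian bootstrap ensemble built on the algorithm.
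\end{abstract}

\section{Introduction}

Let $\y$ be a vector of $n$ responses and $\X$ an $n\times p$ design with columns $\x_1,\dots,\x_p$, modeled by
\[
\y=\X\bb+\mathbf e,\qquad \mathbf e\sim\sfN(0,\sigma^2I_n).
\]
In the Bayesian formulation of \citet{GM}, a binary vector $\bg$ records which variables are relevant, and $\beta_j$ has a narrow or a wide normal prior according to the value of $\gamma_j$. \citet{RG} search for a posterior mode of $\bb$ with an EM algorithm in which $\bg$ is latent.

\citet{WLJ} exchange the two roles, so that their algorithm moves among the $2^p$ models. Two consecutive E steps then differ only through the variables that have just entered or left, and each such \emph{flip} costs one rank-one matrix update. They report from experience that flips soon become rare, and this is the basis of their claim to scalability. Their theory, however, concerns the selected model and not the time needed to reach it. A variable may enter and leave repeatedly. How many flips, and how many iterations, can a run contain?

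We know of no earlier bound on either number. \citet{BMM} express the cost of a Gibbs step through the number of flips in that step. \citet{YWJ} prove rapid mixing of a sampler over models under statistical assumptions on the data. For a related optimization over continuous prior precisions, \citet{Duan} obtains linear convergence under error-bound conditions. The general EM theory of \citet{KKS} guarantees a step of Kullback--Leibler size $O(1/t)$ among the first $t$ steps, but does not say when a discrete parameter stops changing. For the $k$-means method, which also alternates between discrete and continuous updates, much more is known: a bound polynomial in the spread of the data \citep{HS}, exponential examples \citep{Vattani}, and PSPACE-completeness \citep{RW}.

In this paper we answer the question with no assumption on sparsity, collinearity or the distribution of $\y$. The upper bound comes from showing that each flip raises the log posterior by a definite amount. This strategy is familiar from iterative hard thresholding \citep{BD}, and we carry it out with the variational form of EM due to \citet{NH}. The resulting bound does not involve the size of $\y$.

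For the lower bounds we make the algorithm imitate a symmetric threshold network. Such networks can converge exponentially slowly \citep{HL}, and \citet{Orponen} showed that they simulate polynomial-space computation. We borrow his idea of using a counter as a clock, and the use of resets as in \citet{Vattani}. A regression, however, requires a positive definite weight matrix, which makes every variable resist change. To obtain the sharp exponent we also need a running time nearly linear in the weights, and we must control the drift of the estimated variance and inclusion probability.

Section 2 recalls the algorithm, Section 3 states the bounds, and Section 4 treats the ensemble version. Section 5 discusses what remains open. All proofs are in the Appendix.

\section{The EM Algorithm}

\subsection{Prior Specification}

Let $v_1>v_0>0$ and $D_{\bg}=\diag(\gamma_jv_1+(1-\gamma_j)v_0)$. The prior is
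\[
\bb\sim\sfN(0,\sigma^2D_{\bg}),\quad \gamma_j\sim\textsf{Bern}(\theta),\quad
\theta\sim\textsf{Beta}(a_0,b_0),\quad \sigma^2\sim\textsf{IG}(\nu/2,\nu\lambda/2).
\]
We write $\rho=v_1/v_0$, $\delta=1/v_0-1/v_1$, $N=n+p+1$ and $|\bg|=\sum_j\gamma_j$. Unless stated otherwise, the hyper-parameters and the initial variance are those recommended by \citet{WLJ}:
\begin{equation}\label{default}
a_0=b_0=1.1,\qquad \nu=\lambda=1,\qquad \sigma_0^2=1 .
\end{equation}

\subsection{The Algorithm}

For a model $\bg$ put $P_{\bg}=\X^T\X+D_{\bg}^{-1}$, $\V=P_{\bg}^{-1}$ and $\m=\V\X^T\y$. The penalized sum of squares is
\[
U_{\bg}(\bb)=\|\y-\X\bb\|^2+\bb^TD_{\bg}^{-1}\bb=S(\bg)+(\bb-\m)^TP_{\bg}(\bb-\m),
\]
where $S(\bg)$ is its minimum. Iteration $t=0,1,\dots$ maps $\Theta^t=(\bg^t,\sigma_t^2,\theta_t)$ to $\Theta^{t+1}$.

\subsubsection*{E Step}
Take $\bb\sim\sfN(\m,\sigma_t^2\V)$, with $\m$ and $\V$ evaluated at $\bg^t$, and compute the scores
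\[
e_j=\delta\,\EE\beta_j^2/\sigma_t^2=\delta\,(m_j^2/\sigma_t^2+V_{jj}).
\]

\subsubsection*{M Step}
Set $\gamma_j^{t+1}=1$ if and only if
\[
e_j>L_t:=\log\rho+2\log\frac{1-\theta_t}{\theta_t}.
\]
Then set
\[
\sigma_{t+1}^2=\frac{\EE U_{\bg^{t+1}}(\bb)+\nu\lambda}{n+p+\nu},\qquad
\theta_{t+1}=\frac{|\bg^{t+1}|+a_0-1}{p+a_0+b_0-2}.
\]
With $z_j=\gamma_j^{t+1}-\gamma_j^t$ and the choice \eqref{default}, the variance update reads
\begin{equation}\label{sig}
N\sigma_{t+1}^2=S(\bg^t)+1+\sigma_t^2\Big(p-\sum_jz_je_j\Big).
\end{equation}

\subsubsection*{Stopping Rule}
The run ends after three consecutive iterations without a flip. Our upper bounds hold even if it is continued forever.

\subsection{Computation Cost}

Let $T$ be the number of iterations that change the model, and let $M$ be the total number of flips. Then $T\le M$, and the run ends within $3(T+1)$ iterations.

The first E step takes $O(np\min(n,p))$ arithmetic operations. If $p\le n$, a flip is a rank-one update of $\V$ and costs $O(p^2)$. If $p>n$, one stores $\Sigma=(I+\X D_{\bg}\X^T)^{-1}$ and the numbers $\x_j^T\Sigma\x_j$, $\x_j^T\Sigma\y$ and $S=\y^T\Sigma\y$. These determine the scores and can be updated in $O(np)$ operations per flip. By \eqref{sig}, the rest of an iteration costs $O(p)$. A complete run therefore takes
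\begin{equation}\label{cost}
O\big((n+M)\,p\min(n,p)\big)
\end{equation}
operations.

\section{Worst-Case Running Time}

Call a design \emph{standardized} if its columns are centered and $\|\x_j\|^2=n$ for all $j$. Let $\|\X\|$ be the spectral norm. Our upper bounds involve four quantities:
\begin{gather*}
\kappa=\frac{1+v_0\max_j\|\x_j\|^2}{1-1/\rho},\qquad
\Lambda=\frac{1+v_0\|\X\|^2}{1-1/\rho},\\
R=(n+1)\log\big(\rho^3(n+1)\big)+3p,\qquad
\ell=\max\Big\{\frac1\kappa,\ \inf_{t\ge1}L_t\Big\}.
\end{gather*}
The first two compare the information in the data with the precision of the spike. For a standardized design with $\rho\ge2$, we have $\kappa\le2(1+nv_0)$ and $\Lambda\le2(1+npv_0)$. The quantity $R$ bounds the increase of twice the log posterior after the first iteration. Only $\ell$ depends on the run. It is always at least $1/\kappa$, and it is at least $\log\rho$ if no visited model has more than $p/2$ variables.

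\begin{thm}\label{upper}
For every $\X$, $\y$, $\bg^0$ and $\theta_0\in(0,1)$,
\begin{equation}\label{TM}
T\le1+\frac{8R}{N}+\frac{50\kappa R}{\ell},\qquad M\le2p+\frac{100\Lambda R}{\ell}.
\end{equation}
If $p\le n$, then also
\begin{equation}\label{Tfixed}
T\le C_\rho\,\kappa n\log(2n\kappa),
\end{equation}
where $C_\rho$ depends only on $\rho$. These statements remain true if $\kappa$ and $\Lambda$ are replaced throughout by larger numbers.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{appA}.
\end{proof}

Thus the algorithm runs in polynomial time on every standardized design. In one natural regime the whole run costs no more, in order, than its first E step. Suppose that the design is standardized, $p=O(n)$, $v_1$ is fixed, $v_0\|\X\|^2=O(1)$, and the visited models have at most $p/2$ variables. Then $\ell\ge\log\rho\ge\log n-O(1)$, so $M=O(n)$ in \eqref{cost}.

For a wider spike the bounds grow by the factor $nv_0$. This growth really occurs, even when $\|\X\|^2$ is within a constant factor of its smallest possible value.

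\begin{thm}\label{lower}
Fix $v_1>0$, $0<r<1$ and $\epsilon>0$. For all large $n$ and every $v_0\in[n^{-r},v_1/10]$, there are a response and a standardized design, with $p=2\lfloor n/4\rfloor$ and $\|\X\|^2\le3n$, for which the run from $\bg^0=\mathbf 0$ and $\theta_0=1/2$ has $\ell\ge2$ and
\[
T\ge n^{2-\epsilon}v_0 .
\]
\end{thm}

\begin{proof}
The proof is in Appendices \ref{appB} and \ref{appC}.
\end{proof}

For such data \eqref{TM} gives $T\le M=O(n^2v_0\log n)$, so both of its bounds are attained up to a factor $n^{o(1)}$. Combining Theorem \ref{lower} with \eqref{Tfixed} gives a statement with no condition on the run.

\begin{cor}
Fix $v_0$ and $v_1\ge10v_0$. The maximum of $T$ over all standardized designs with $p\le n$, all responses and all initial values $(\bg^0,\theta_0)$ is $n^{2+o(1)}$.
\end{cor}

Next we drop standardization. For this result we take $\nu=\infty$ and $\lambda=1$, so that $\sigma_t^2=1$ throughout, together with any $a_0=b_0\ge1$ and $\theta_0=1/2$. The choice $a_0=b_0=p$ falls under assumption (A4) of the consistency theorem of \citet{WLJ}.

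\begin{thm}\label{hard}
Use these hyper-parameters, and fix rational $v_0$ and $v_1\ge10v_0$.
\begin{itemize}
\item[(i)] For $p=24,36,48,\dots$ there are rational inputs $(\X,\y,\bg^0)$, of bit length polynomial in $p$, with $T\ge2^{p/12}$.
\item[(ii)] Given rational $(\X,\y,\bg^0)$, it is PSPACE-hard to decide whether the algorithm selects a specified variable.
\end{itemize}
\end{thm}

\begin{proof}
The proof is in Appendix \ref{appD}.
\end{proof}

By (ii), no implementation can reproduce the output in polynomial time on all inputs unless P${}={}$PSPACE, however it organizes or skips the matrix updates.

\section{The BBEM Algorithm}

The ensemble algorithm BBEM of \citet{WLJ} averages the models selected in many replicates. Each replicate draws a subset of the variables and weights $\mathbf w\sim\textsf{Dir}(1,\dots,1)$. It then runs the EM algorithm on those variables, with observation $i$ multiplied by $\sqrt{w_i}$.

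Neither operation increases $\kappa$ or $\Lambda$. Hence every replicate obeys Theorem \ref{upper}, with the $\kappa$ and $\Lambda$ of the full design and with $p$ equal to the number of sampled variables. One might hope that the random weights also destroy the finely tuned instances of Theorem \ref{hard}. They need not.

\begin{thm}\label{boot}
Suppose that each replicate uses all $p$ variables and starts from $\bg^0$. The instances in both parts of Theorem \ref{hard} can be modified in polynomial time, keeping $p$ unchanged, so that each replicate follows the original sequence of models with probability at least $1-2^{-p}$.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{appD}.
\end{proof}

So in an ensemble of polynomial size, with probability tending to one, every replicate takes exponential time in case (i). In case (ii), one selection frequency equals the answer to a PSPACE-hard problem.

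\section{Further Discussion}

The running time of this algorithm is governed by $v_0\|\x_j\|^2$, the ratio of the spike variance to the sampling variance of a marginal regression coefficient. When the ratio is small, a flip changes the posterior of $\bb$ substantially, and only few flips are possible. When it is large, flips gain little, and the algorithm can count and compute. In the proof of Theorem \ref{lower}, each iteration after the first flips a vanishing fraction of the variables. A small number of flips per iteration is therefore no evidence that a run is nearly over.

We have not shown that the bounds are sharp when $p$ is much smaller or much larger than $n$. Our lower bounds also use carefully chosen responses. It remains open whether the expected number of flips is polynomial for every unstandardized design when $\y$ is drawn from the Gaussian model.

\appendix

\section{Proof of Theorem \ref{upper}}\label{appA}

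Let $\psi(x)=x-1-\log x$ and
\begin{align*}
\Pi(\bg,\theta)&=2(|\bg|+0.1)\log\theta+2(p-|\bg|+0.1)\log(1-\theta),\\
J(\Theta,\bb)&=-N\log\sigma^2-\frac{U_{\bg}(\bb)+1}{\sigma^2}-\log\det D_{\bg}+\Pi(\bg,\theta),\\
\Phi(\Theta)&=-(n+1)\log\sigma^2-\frac{S(\bg)+1}{\sigma^2}-\log\det(D_{\bg}P_{\bg})+\Pi(\bg,\theta).
\end{align*}
Up to a constant, $\Phi$ is twice the log posterior density of $(\bg,\log\sigma^2,\theta)$. A Gaussian integral gives $\Phi+p\log2\pi=2\log\int e^{J/2}d\bb$. By Jensen's inequality, every nondegenerate Gaussian vector $\tilde\bb$ satisfies
\begin{equation}\label{var}
\Phi(\Theta)+p\log2\pi\ge\EE J(\Theta,\tilde\bb)+2\,\mathrm{Ent}(\tilde\bb),
\end{equation}
where $\mathrm{Ent}$ is differential entropy. Equality holds for $\tilde\bb\sim\sfN(\m,\sigma^2\V)$.

Fix an iteration $t$, and let $\bb$ have the law used in its E step. Write
\[
g_t=\Phi(\Theta^{t+1})-\Phi(\Theta^t),\qquad \omega=\sigma_t^2/\sigma_{t+1}^2,\qquad F=\{j:z_j\ne0\}.
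\]
If $F\neq\emptyset$, put $\Lambda_F=(\|\X_F\|^2+1/v_0)/\delta$. Since $V_{jj}\ge1/(P_{\bg^t})_{jj}$,
\begin{equation}\label{basic}
1\le\Lambda_F\le\min\{\Lambda,|F|\kappa\},\qquad e_j\ge\max\{1/\kappa,1/\Lambda_F\}\quad(j\in F).
\end{equation}
We establish three estimates.

\medskip\noindent
(R1) \emph{The gain from the M step.} A flip of $\gamma_j$ raises $\EE J$ by $|e_j-L_t|$. The variance update then raises it by $N\psi(1/\omega)$, and the update of $\theta$ does not lower it. So \eqref{var} gives
\begin{equation}\label{mgain}
g_t\ge\sum_{j\in F}|e_j-L_t|+N\psi(1/\omega).
\end{equation}
The derivative of $\psi(1/\omega)$ is $(\omega-1)/\omega^2$. Hence $\psi(1/\omega)\ge(\omega-1)^2/8$ on $[1/2,2]$. Outside this interval $\psi(1/\omega)\ge\psi(1/2)>1/8$, and so $g_t\ge N/8$.

\medskip\noindent
(R2) \emph{The gain per flip.} If $F\ne\emptyset$ and $\omega\in[1/2,2]$, then
\begin{equation}\label{gain}
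g_t\ge\frac1{50\Lambda_F}\sum_{j\in F}\max\{e_j,L_t\}.
\end{equation}
To see this, stretch the entering coordinates and shrink the leaving ones. Let $Z=\diag(z_j)$, $\alpha=1/(20\Lambda_F)$, $\tilde\bb=\bb+\alpha Z\bb$ and $e_F=\sum_{j\in F}e_j$. Primes will refer to $\bg^{t+1}$. Since $P'=P-\delta Z$ and $\X^T\y=P\m$,
\begin{align*}
\EE[U'(\tilde\bb)-U'(\bb)]
&=2\alpha\,\EE(Z\bb)^TP(\bb-\m)-2\alpha\delta\,\EE\|Z\bb\|^2+\alpha^2\,\EE(Z\bb)^TP'Z\bb\\
&\le\sigma_t^2\big(2\alpha\tr Z-2\alpha e_F+\alpha^2\Lambda_Fe_F\big).
\end{align*}
The entropy changes by $\sum_F\log(1+\alpha z_j)\ge\alpha\tr Z-\alpha^2|F|$. Applying \eqref{var} to $\Theta^{t+1}$ and $\tilde\bb$ therefore adds to the right side of \eqref{mgain} at least
\[
-2\alpha|F|\,|\omega-1|-2\alpha^2|F|+\omega(2\alpha-\alpha^2\Lambda_F)e_F .
\]
Now $N\psi(1/\omega)\ge|F|(\omega-1)^2/8\ge2\alpha|F|\,|\omega-1|-8\alpha^2|F|$, and $|F|\le\Lambda_Fe_F$ by \eqref{basic}. As $\omega\ge1/2$,
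\[
g_t-\sum_F|e_j-L_t|\ \ge\ \alpha e_F\Big(1-\frac{\alpha\Lambda_F}2-10\alpha\Lambda_F\Big)
=\frac{19}{40}\alpha e_F\ \ge\ \frac{e_F}{50\Lambda_F}.
\]
This implies \eqref{gain}, because $|e_j-L_t|+e_j\ge\max\{e_j,L_t\}$.

\medskip\noindent
(R3) \emph{The total gain satisfies $\sum_{t\ge1}g_t\le R$.} Let $S_*=S(\one)$ and $d_*=\log\det(I+v_0\X\X^T)$. For any two models, $U_{\bg}\le\rho U_{\bg'}$. Also $\det(D_{\bg}P_{\bg})=\det(I+\X D_{\bg}\X^T)$. Thus
\[
S_*\le S(\bg)\le\rho S_*,\qquad d_*\le\log\det(D_{\bg}P_{\bg})\le d_*+n\log\rho .
\]
Maximizing over $\sigma^2$ and using $\Pi\le0$, we get
\[
\sup\Phi\le-(n+1)\log\frac{S_*+1}{n+1}-(n+1)-d_* .
\]
The first variance update satisfies
\[
S(\bg^1)+1\le N\sigma_1^2\le1+\rho(S(\bg^0)+p)\le N\rho^2(S_*+1),
\]
and $\Pi(\bg^1,\theta_1)\ge\Pi(\bg^1,1/2)\ge-2p$. Hence
\[
\Phi(\Theta^1)\ge-(n+1)\log\big(\rho^2(S_*+1)\big)-N-d_*-n\log\rho-2p .
\]
Subtracting the two bounds proves (R3).

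\medskip\noindent
\emph{Proof of \eqref{TM}.} By (R1), (R2) and \eqref{basic}, an iteration $t\ge1$ that changes the model gains at least $N/8$ or at least $\ell/(50\kappa)$. With (R3), this bounds $T$.

Next suppose that $k$ variables enter at an iteration $t\ge1$. Each has $e_j\ge\ell$. We claim that $g_t\ge k\ell/(50\Lambda)$. For $\omega\in[1/2,2]$ this follows from (R2). Otherwise we use $\delta\le1/v_0$ and $S(\bg^t)\le N\sigma_t^2$ to get
\[
k\ell\le\sum_{j:\gamma_j^t=0}e_j\le\EE U_{\bg^t}(\bb)/\sigma_t^2\le N+p\le16g_t .
\]
So at most $50\Lambda R/\ell$ entries occur after the first iteration. The number of exits exceeds this by at most $p$, and the first iteration has at most $p$ flips. This bounds $M$.

\medskip\noindent
\emph{Proof of \eqref{Tfixed}.} Let $x_0\in(0,1)$ be a small constant depending on $\rho$. Call an iteration $t\ge1$ \emph{quiet} if it changes the model and $g_t<x_0/(50\kappa)$. By (R3), at most $1+50\kappa R/x_0$ other iterations change the model.

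In a quiet iteration, $\omega\in[1/2,2]$ by (R1), and $L_t<x_0$ by (R2). Moreover, \eqref{basic} and \eqref{mgain} give $L_t\ge1/\kappa-g_t\ge1/(2\kappa)\ge g_t$. The quiet iterations thus fall into $O(\log2\kappa)$ classes of the form $L_t\in(x/2,x]$, with $x\le x_0$. Each member of a class gains at least $x/(100\kappa)$. Let $t$ and $t'$ be the first and last members. It suffices to show that
\begin{equation}\label{class}
\Phi(\Theta^{t'})-\Phi(\Theta^t)=O_\rho(px),
\end{equation}
since the class then has $O_\rho(p\kappa)$ members.

From time $1$ on, $\theta$ maximizes $\Pi(\bg,\cdot)$, so $\Pi-\log\det D_{\bg}$ is a function of $|\bg|$. Viewed as a function of a real variable, it has derivative $-L$, where $L$ is the threshold belonging to that model size. As $L$ is monotone in the size, this part of $\Phi$ changes by at most $px$ between $t$ and $t'$.

The remaining part of $\Phi$ is largest at the full model. Work at time $t$, let $E$ be the set of excluded variables, and put $\V_*=P_{\one}^{-1}$. Every excluded or flipped variable has $e_j\le L_t+g_t\le2x$. Since $\V_*\preceq v_1I$ and $\V_*\preceq\rho\V$,
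\begin{align*}
S(\bg^t)-S_*&=\delta\|\m_E\|^2+\delta^2\m_E^T(\V_*)_{EE}\m_E\le\rho\delta\|\m_E\|^2,\\
\log\det P_{\bg^t}-\log\det P_{\one}&\le\delta\tr(\V_*)_{EE}\le\rho\delta\tr\V_{EE}.
\end{align*}
So passing to the full model at variance $\sigma_t^2$ gains at most $\rho\sum_Ee_j\le2\rho px$. Optimizing the variance afterwards gains $(n+1)\psi(u)$, where $u=(S_*+1)/((n+1)\sigma_t^2)$.

By \eqref{mgain}, $N(\omega-1)^2/8\le x$. Using \eqref{sig} and $N\le2(n+1)$, we find
\[
(n+1)|u-1|\le N|1/\omega-1|+2px+2\rho px\le8\sqrt{(n+1)x}+4\rho px .
\]
If $x_0$ is small enough, this gives $|u-1|\le1/2$. Then $(n+1)\psi(u)\le(n+1)(u-1)^2=O_\rho(px)$, which proves \eqref{class}. \qed

\section{Threshold Networks}\label{appB}

A \emph{$K$-network} consists of a symmetric matrix $A$, a vector $b$ and scales $s_j\ge1$ such that
\[
A\succeq\diag(s_j),\qquad \sum_k|A_{jk}|+|b_j|\le Ks_j\quad\text{for all }j .
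\]
The \emph{field} at a binary state $x$ is $f(x)=Ax+b$. In the next state, node $j$ is on exactly when $f_j(x)>0$. A state is \emph{clear} if $|f_j(x)|\ge s_j/K$ for all $j$.

From now on $\rho\ge10$. For a small absolute rational constant $c_0\le1/100$, put
\[
\tau^2=\log\rho,\qquad \chi=\frac1{\delta v_0}\le\frac{10}9,\qquad \zeta=\frac{c_0}{K^2},\qquad
\varepsilon=\frac{\zeta}{K\max_js_j}.
\]
The first lemma turns a network into a regression with Gram matrix $G$ and least squares estimate $\hat\bb$.

\begin{lem}\label{embed}
Let $\tilde A$ be positive definite with $\sum_k|\tilde A_{jk}-A_{jk}|\le\zeta s_j$ for all $j$, and let $G=(\delta/\varepsilon)\tilde A^{-1}$. Let $|c_j-1|\le\zeta$, and suppose that $\hat u=\sqrt\delta\hat\bb/\tau$ satisfies
\begin{equation}\label{ols}
\Big|\hat u_j-c_j-\varepsilon\Big(b_j+\chi(A\one)_j-\frac{A_{jj}}{2\tau^2}\Big)\Big|\le\varepsilon\zeta .
\end{equation}
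For any $\bg$, put $\V=(G+D_{\bg}^{-1})^{-1}$, $\m=\V G\hat\bb$ and $u=\sqrt\delta\m/\tau$. Then $u_j,\hat u_j\in[0.9,1.1]$ and $\|\delta\V\|\le2\zeta$. If $\bg$ is clear and $|\sigma^2-1|\le\zeta$, then
\[
\frac{\delta(m_j^2+\sigma^2V_{jj})}{\tau^2}\quad
\begin{cases}\ \ge c_j^2+\varepsilon/K,&\text{if }f_j(\bg)>0;\\ \ \le c_j^2-\varepsilon/K,&\text{if }f_j(\bg)<0.\end{cases}
\]
\end{lem}

The M step compares the quantity on the left with $\sigma_t^2L_t/\tau^2$.

\begin{proof}
All implied constants are absolute. With $\Gamma=\diag(\bg)$ we have $D_{\bg}^{-1}=\delta(\chi I-\Gamma)$, and therefore
\[
u=\hat u-\varepsilon\tilde A(\chi I-\Gamma)u,\qquad
\delta\V=\varepsilon\tilde A-\varepsilon\tilde A(\chi I-\Gamma)\,\delta\V .
\]
The absolute sum of row $j$ of $\varepsilon\tilde A$ is at most $2\varepsilon Ks_j\le2\zeta$. Since $\hat u_j=1+O(\zeta)$, the first identity gives $u_j=1+O(\zeta)$. Also $\|\delta\V\|\le\|\varepsilon\tilde A\|\le2\zeta$. Substituting these estimates into the right sides gives
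\[
u_j=c_j+\varepsilon f_j(\bg)-\frac{\varepsilon A_{jj}}{2\tau^2}+O(\varepsilon\zeta Ks_j),\qquad
\delta V_{jj}=\varepsilon A_{jj}+O(\varepsilon\zeta Ks_j).
\]
Here $u_j-c_j=O(\varepsilon Ks_j)$ and $u_j+c_j=2+O(\zeta)$. Hence
\[
u_j^2+\sigma^2\delta V_{jj}/\tau^2=c_j^2+2\varepsilon f_j(\bg)+O(\varepsilon\zeta Ks_j).
\]
For small $c_0$ the error is at most $\varepsilon s_j/K$, and the claim follows from clearness.
\end{proof}

The second lemma provides a slow network.

\begin{lem}\label{counter}
Let $B\ge2$, $d\ge1$ and $H\ge1$ be integers, and put $\mu=3500dB$ and $K=2\mu B$. There are an integer $t_d\ge B^{d+1}$ and a $K$-network with the following properties.
\begin{itemize}
\item[(i)] It has $H$ blocks of $3B(d+1)$ nodes each, with $\max_js_j=\mu^d$ and $A\succeq2\diag(s_j)$.
\item[(ii)] Its trajectory $x^t$ from $x^0=\mathbf 0$ is clear, changes at every step until time $Ht_d$, and equals $\one$ from then on.
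\item[(iii)] For $(h-1)t_d\le t\le ht_d$, the blocks before $h$ are entirely on and those after $h$ are entirely off.
\end{itemize}
\end{lem}

\begin{proof}
\emph{The weights.} A block has levels $i=0,\dots,d$. Level $i$ is a chain of nodes $x_{i,1},\dots,x_{i,3B}$ of scale $\mu^i$. For $i\ge1$, call the nodes $x_{i,3k-2}$ \emph{waiting} nodes, and define
\[
W_i=\sum_{k=1}^Bx_{i,3k-2},\qquad Y_i=\sum_{k=1}^{B-1}(x_{i,3k-1}-x_{i,3k}),\qquad
E_i=\sum_{l<i}\mu^l\sum_kx_{l,k}.
\]
The contribution of the block to $x^TAx$ is
\[
\sum_{i=0}^d\mu^i\Big(12\sum_kx_{i,k}^2+8\sum_{k<3B}x_{i,k}x_{i,k+1}\Big)
+\sum_{i=1}^d\Big(\mu^iY_i^2-48Y_iE_i+\frac{2\mu^{i-1}}Bx_{i-1,3B}W_i\Big).
\]
Consecutive blocks are joined by the term $8x_{d,3B}\,x'_{0,1}$, where the prime marks the later block.

We check definiteness for real $x$. The products of neighbors, including the joining terms, sum to at least $-8\sum s_jx_j^2$. The terms containing $W_i$ sum to at least $-\sum s_jx_j^2$, because no last node is a waiting node. Within a block, Cauchy--Schwarz gives $E_i^2\le6B\mu^{i-1}\sum s_jx_j^2$. Therefore
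\[
\sum_i(\mu^iY_i^2-48Y_iE_i)\ge-576\sum_i\mu^{-i}E_i^2\ge-\frac{3456dB}{\mu}\sum s_jx_j^2\ge-\sum s_jx_j^2 .
\]
Together these bounds give $A\succeq2\diag(s_j)$.

\emph{The fields.} For a node with value $x$, let $x_-$ and $x_+$ be the values of its neighbors in the chain, with $x_+=0$ at the end. For the node $(0,1)$ of a block after the first, let $x_-$ be the node $(d,3B)$ of the preceding block. For every other first node, let $x_-=1$. Choose $b$ so that on level $i$
\[
\frac f{\mu^i}=12x+4x_-+4x_+-24\sum_{l>i}Y_l+
\begin{cases}-4+(x_{i-1,3B}-\frac12)/(\mu B),&\text{at a waiting node};\\ -2+\xi,&\text{otherwise}.\end{cases}
\]
Here $\xi$ collects the remaining terms of $Ax$. It equals $\pm(Y_i-24E_i/\mu^i)$ at a node occurring in $Y_i$. It equals $W_{i+1}/B$ at $(i,3B)$ for $i<d$, and $4x'_{0,1}/\mu^d$ at $(d,3B)$ if another block follows. Elsewhere it is zero. Summing absolute coefficients gives
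\[
\sum_k|A_{jk}|+|b_j|\le(27+2B+48Bd)s_j\le Ks_j .
\]

Call a state \emph{regular} if on every level the nodes that are on form an initial segment. In a regular state $Y_i\in\{0,1\}$ and $|\xi|\le1$. The formula for $f$ shows that the state is clear, that $|f|\ge1$ on level $0$, and that the update follows two rules.
\begin{itemize}
\item If $Y_l=1$, all lower levels of the same block are switched off.
\item On any other level, nodes that are on stay on. A node that is off turns on exactly when $x_-=1$ and, if it is a waiting node, $x_{i-1,3B}=1$.
\end{itemize}
These rules preserve regularity.

\emph{The trajectory.} Put $t_0=3B$ and $t_i=B(t_{i-1}+3)$. Suppose that levels $0,\dots,i$ are off, that $(0,1)$ has $x_-=1$, and that no higher level resets them. We claim that they change at each of the next $t_i$ steps and are then all on, with $(i,3B)$ turning on only at the last step.

For $i=0$ this is immediate. For $i\ge1$, level $i$ stands before a waiting node, with $Y_i=0$, while the lower levels run for $t_{i-1}$ steps. In the next three steps, three nodes of level $i$ turn on. In each of the first $B-1$ rounds, the second of these steps makes $Y_i=1$. The third then switches off the lower levels and restores $Y_i=0$, so a new round begins. Round $B$ contains no reset. This proves the claim.

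Finally, a block remains off until the node $(d,3B)$ of its predecessor turns on. This gives (ii) and (iii).
\end{proof}

\section{Proof of Theorem \ref{lower}}\label{appC}

Fix a large $d$. Implied constants may depend on $d$, $r$ and $v_1$. Apply Lemma \ref{counter} with
\[
B=\lfloor(nv_0)^{1/(d+10)}\rfloor,\qquad H=\Big\lfloor\frac{c'\zeta n}{3B(d+1)\tau^2}\Big\rfloor,
\]
where $c'>0$ is a small constant. The network has $q\le c'\zeta n/\tau^2$ nodes. We have $K\asymp B^2$, $\zeta\asymp B^{-4}$, $\varepsilon\asymp B^{-d-6}$ and $\tau^2=O(\log n)=o(B)$. It follows that $H\asymp n/(B^5\tau^2)\to\infty$ and
\begin{equation}\label{eta}
\eta:=\frac{\tau^2B}{nv_0}=o(\varepsilon/K).
\end{equation}

\medskip\noindent
(R1) \emph{A standardized design.} Take numbers $1\ge c_1\ge\dots\ge c_H\ge1-\zeta$, to be fixed in (R2), and give every node of block $h$ the value $c_h$. Let $G=(\delta/\varepsilon)A^{-1}$, and define $\hat\bb$ by making the left side of \eqref{ols} zero. For large $n$,
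\[
(\delta/\zeta)I\preceq G\preceq(\delta/\varepsilon)I\preceq nI .
\]
Put $\Delta=\diag(n-G_{jj})$. Give each of the $q$ network variables a \emph{partner}, and prescribe for these $2q$ variables the Gram matrix
\[
\begin{pmatrix}G+\Delta&((n+1/v_0)\Delta)^{1/2}\\ ((n+1/v_0)\Delta)^{1/2}&nI\end{pmatrix}.
\]
It is positive definite, since the Schur complement satisfies $G-\Delta/(nv_0)\succeq(\delta/\zeta-1/v_0)I\succ0$. Its diagonal entries equal $n$, and its norm is at most $\|G+\Delta\|+n\le3n$.

Add $p/2$ \emph{strong} variables and $p/2-2q$ \emph{idle} variables. Their columns have squared norm $n$ and are orthogonal to each other and to the rest. Since $p+2\le n$, this Gram matrix is realized by centered columns in $\mathbb R^n$.

Let $\y=\X\bb^\circ+\mathbf r$, with $\mathbf r$ orthogonal to all columns. The vector $\bb^\circ$ equals $\hat\bb$ on the network, $2\tau/\sqrt\delta$ on the strong variables, and zero elsewhere. Then
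\[
U_{\bg}(\bb)=(\bb-\bb^\circ)^T\X^T\X(\bb-\bb^\circ)+\bb^TD_{\bg}^{-1}\bb+\|\mathbf r\|^2 .
\]
As long as the partners are excluded, integrating them out removes exactly $\Delta$ from the network block. The network coefficients thus have the $\m$ and $\V$ of Lemma \ref{embed}. The partner of variable $j$ has posterior mean $-(\Delta_{jj}/(n+1/v_0))^{1/2}(m_j-\hat\beta_j)$, which is at most $0.2\tau/\sqrt\delta$ in absolute value.

Call a model \emph{admissible} if it contains all strong variables and no partner or idle variable. Let $\bar\bg^t$ be the admissible model with network part $x^t$. Evaluating $U$ at $\bb^\circ$ gives
\[
S(\bar\bg^0)-\|\mathbf r\|^2\le2\tau^2q+\frac{2p\log\rho}{\rho-1}\le n .
\]
So we may choose $\|\mathbf r\|$ such that $S(\bar\bg^0)=n$.

\medskip\noindent
(R2) \emph{Calibration.} The threshold drifts as variables enter, so each block must be tuned to the threshold it will meet. For admissible $\bg$ define
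\[
\bar\sigma^2(\bg)=\frac{S(\bg)+1}{n+1},\qquad
L(\bg)=\tau^2+2\log\frac{p-|\bg|+0.1}{|\bg|+0.1}.
\]
Both $\bar\sigma^2$ and $L/\tau^2$ equal $1$ at $\bar\bg^0$. Adding network variable $j$ lowers $S$ by an amount between $0$ and $\delta m_j^2\le2\tau^2$, where $m_j$ is computed in the larger model. So each addition lowers $\bar\sigma^2$ and $L/\tau^2$ by $O(\tau^2/n)$. For small $c'$, both stay in $[1-\zeta/2,1]$ on all admissible models.

The models $\bar\bg^{(h-1)t_d}$ increase with $h$ and do not depend on $c=(c_1,\dots,c_H)$. Hence
\[
c\ \longmapsto\ \Big(\bar\sigma(\bar\bg^{(h-1)t_d})\,L(\bar\bg^{(h-1)t_d})^{1/2}/\tau\Big)_{h=1}^H
\]
is a continuous map of the compact convex set $\{1\ge c_1\ge\dots\ge c_H\ge1-\zeta\}$ into itself. By Brouwer's theorem it has a fixed point, which we take as $c$.

\medskip\noindent
(R3) \emph{The run follows the network.} We prove by induction that
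\[
\bg^t=\bar\bg^t\ \ (t\ge1),\qquad L_t=L(\bar\bg^t),\qquad
\iota_t:=\sigma_t^2-\bar\sigma^2(\bar\bg^t)=O(\eta),
\]
uniformly in $t$. At $t=0$ we have $L_0=\tau^2$ and $\iota_0=0$. The strong variables are still excluded then, but by orthogonality this affects no other score.

Assume the claims at time $t$. Let $h=\min\{H,1+\lfloor t/t_d\rfloor\}$. The models $\bar\bg^t$ and $\bar\bg^{(h-1)t_d}$ differ in $O(B)$ places. So (R2) and \eqref{eta} give, for large $n$,
\[
|\sigma_t^2L_t/\tau^2-c_h^2|=O(\eta)<\varepsilon/K,\qquad |\sigma_t^2-1|\le\zeta .
\]
By Lemma \ref{embed}, block $h$ is updated as in the network. Earlier blocks have positive fields and $c$-values at least $c_h$, so they stay on. Later blocks have negative fields and $c$-values at most $c_h$, so they stay off.

Also $2<0.99\tau^2\le L_t\le\tau^2$. A partner or idle variable has $\delta V_{jj}\le\delta v_0<1$, so its score is at most $1+0.05\tau^2<L_t$. A strong variable has score at least $4\tau^2\sigma_t^{-2}(1+1/(nv_0))^{-2}>L_t$. Thus $\bg^{t+1}=\bar\bg^{t+1}$, and the claim for $L_{t+1}$ follows.

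It remains to follow the variance. In the notation of Appendix \ref{appA}, $\m'-\m=\delta\V'Z\m$. Expanding $U'$ about $\m'$ gives
\[
N\sigma_{t+1}^2=(n+1)\bar\sigma^2(\bar\bg^{t+1})+p\sigma_t^2+\big\{\delta^2(Z\m)^T\V'Z\m-\sigma_t^2\delta\tr(Z\V)\big\}.
\]
By Lemma \ref{embed}, the $O(B)$ network flips contribute $O(B\tau^2)$ to the braces. The strong variables flip only at $t=0$, when each contributes $O(\tau^2\delta/n)$. So the braces are $O(n\eta)$. Since $p/N\le1/2$ and $\bar\sigma^2$ changes by $O(\eta)$ per step,
\[
|\iota_{t+1}|\le|\iota_t|/2+C\eta .
\]
The constant $C$ uses only $\sigma_t^2\le2$. Hence $|\iota_t|\le2C\eta$ for all $t$, which closes the induction.

\medskip
We conclude that $\ell\ge2$ and $T\ge HB^{d+1}\asymp n^2v_0/(B^{14}\tau^2)$. If $14/(d+10)<\epsilon$, this exceeds $n^{2-\epsilon}v_0$ for large $n$. \qed

\section{Proofs of Theorems \ref{hard} and \ref{boot}}\label{appD}

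(R1) \emph{From a network to rational data.} Consider a rational network with a clear trajectory $x^t$. Add a disjoint copy with the same matrix and with bias $-A\one-b$. Its field at $\one-x$ is $-f(x)$. After doubling $K$, we thus have a network with the clear trajectory $(x^t,\one-x^t)$, in which exactly half of the nodes are on at all times. Let $A$, $K$ and $p$ now refer to this larger network.

Order the nodes by decreasing scale, and factor $A=C\diag(\Delta_l)C^T$ with $C$ unit lower triangular. Then $\Delta_l\ge s_l$. For $l\le j$,
\[
C_{jl}\Delta_l=A_{jl}-A_{j,<l}A_{<l,<l}^{-1}A_{<l,l}.
\]
The definition of a network gives
\[
A_{j,<l}A_{<l,<l}^{-1}A_{<l,j}\le pK^2s_j^2/s_l,\qquad
A_{l,<l}A_{<l,<l}^{-1}A_{<l,l}\le A_{ll}\le Ks_l .
\]
By Cauchy--Schwarz, $|C_{jl}\Delta_l|\le2(pK^3)^{1/2}s_j$. Hence $|C_{jl}C_{kl}|\Delta_l\le4pK^3s_j$ for $l\le\min(j,k)$. Summing over $l$ and $k$ shows that $\tilde A=C\diag(\tilde\Delta_l)C^T$ satisfies the hypothesis of Lemma \ref{embed} whenever
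\begin{equation}\label{tol}
|\tilde\Delta_l/\Delta_l-1|\le\eta':=\zeta/(4p^3K^3)\quad\text{for all }l .
\end{equation}

Choose rational $\alpha_l$ such that $\tilde\Delta_l=\delta/(\varepsilon\alpha_l^2)$ satisfies \eqref{tol}. Choose rational $\hat\bb$ satisfying \eqref{ols} with all $c_j=1$. Put
\[
\X=\diag(\alpha_l)C^{-1},\qquad \y=\X\hat\bb,\qquad \bg^0=(x^0,\one-x^0).
\]
These data are computable in polynomial time, and $\X^T\X=(\delta/\varepsilon)\tilde A^{-1}$. While $|\bg^t|=p/2$, we have $\theta_t=1/2$ and $\sigma_t^2L_t/\tau^2=1$. By Lemma \ref{embed} and induction, $\bg^t=(x^t,\one-x^t)$ for all $t$.

Apply this to Lemma \ref{counter} with $B=2$ and $H=1$. Then $p=12(d+1)$ and $T\ge2^{d+1}$, which proves Theorem \ref{hard}(i).

\medskip\noindent
(R2) \emph{A hard problem.} Let $\Psi:\{0,1\}^k\to\{0,1\}^k$ be a map in which each coordinate is the AND or the OR of two, possibly equal, input coordinates. Given $\Psi$, a vector $a$, and $d$ in unary, it is PSPACE-hard to compute the first coordinate of $\Psi^{3\cdot2^d}(a)$.

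We recall the standard reduction. One step of a polynomial-space machine is computed by a circuit of polynomial size. Representing each bit together with its negation makes the circuit monotone. Arrange it in layers and feed the last layer back into the first. Start with the initial configuration in the first layer and zeros elsewhere. Finally, add a coordinate that is the OR of itself and the acceptance bit. For a suitable polynomial $d$, this coordinate equals $1$ at time $3\cdot2^d$ exactly when the machine accepts.

\medskip\noindent
(R3) \emph{Iterating $\Psi$ with a network.} Take the network of Lemma \ref{counter} with $B=2$ and $H=1$. Put $w=8k+10$, and multiply its weights, biases and scales by $2kw^2$. Its level $0$, written $x_1,\dots,x_6$, is our clock. The number $\pi$ of clock nodes that are on runs through $0,1,\dots,6$ exactly $2^d$ times, pausing at $6$ after each pass.

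Add three layers of $k$ nodes of scale $1$, indexed modulo $3$. Node $j$ of layer $l$ has diagonal weight $4k+6$. It has symmetric weight $2$ to each of the two inputs of $\Psi_j$ in layer $l-1$, with the weights added if the inputs coincide. Its bias is $-3$ for an AND and $-1$ for an OR. Using symmetric weights to the clock and a further bias, add $-wI_l$ to its field, where
\[
I_0=x_2-x_5,\qquad I_1=1-x_1+x_4,\qquad I_2=1-x_3+x_6 .
\]

Within the layers, the off-diagonal row sums are at most $4k+4$, so that part of the matrix is $\succeq2I$. Each layer node meets two clock nodes, and each clock node meets $k$ layer nodes. For real values $y$ and $x$ at a layer node and a clock node, $2w|yx|\le y^2/2+2w^2x^2$. The couplings therefore cost at most $1$ on the diagonal at a layer node, and at most $2kw^2$ at a clock node. So the whole matrix is $\succeq\diag(s_j)$.

The layers change the field at a clock node by at most $kw$, which is less than half its margin $2kw^2$. Hence the counter runs as before. If $I_l=1$, all fields in layer $l$ are at most $-1$, and the layer is erased. If $I_l=0$ and layer $l+1$ is zero, the fields in layer $l$ have absolute value at least $1$. That layer is then replaced by the coordinatewise OR of itself and $\Psi$ applied to layer $l-1$. Since $\Psi(0)=0$, one pass of the clock has the following effect.
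\[
\begin{array}{c|c|ccc}
\pi&(I_0,I_1,I_2)&\text{layer }0&\text{layer }1&\text{layer }2\\ \hline
0&(0,1,1)&a&0&0\\
1&(0,0,1)&a&0&0\\
2&(1,0,1)&a&\Psi a&0\\
3&(1,0,0)&0&\Psi a&0\\
4&(1,1,0)&0&\Psi a&\Psi^2a\\
5&(0,1,0)&0&0&\Psi^2a\\
6&(0,1,1)&\Psi^3a&0&\Psi^2a
\end{array}
\]
In every row, each layer with $I_l=0$ is followed by a zero layer, as required. After the last row the layers become $(\Psi^3a,0,0)$ and stay so until the next pass.

We have built a $K$-network with a clear trajectory, where $K$ is polynomial in $k$ and $d$. Started with the counter off and the layers at $(a,0,0)$, it changes at every step until it stops with $\Psi^{3\cdot2^d}(a)$ in layer $0$. With (R1) and (R2), this proves Theorem \ref{hard}(ii).

\medskip\noindent
(R4) \emph{Bootstrap weights.} In (R1), choose $\alpha_l^2$ instead within a factor $1\pm\eta'/8$ of $p\delta/(\varepsilon\Delta_l)$, and repeat every observation $n_0$ times. The total Dirichlet weight of the copies of observation $l$ is $\Omega_l=\Gamma_l/\sum_i\Gamma_i$, where the $\Gamma_l$ are independent Gamma$(n_0,1)$ variables.

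Since $\y=\X\hat\bb$, the weighted least squares estimate is still $\hat\bb$. The weighted Gram matrix is $(\delta/\varepsilon)\tilde A^{-1}$, with $\tilde\Delta_l=\delta/(\varepsilon\alpha_l^2\Omega_l)$. Condition \eqref{tol} holds if $|\Gamma_l/n_0-1|\le\eta'/8$ for all $l$. By the Chernoff bound, this fails with probability at most $2p\exp(-n_0\eta'^2/256)$.

In both constructions $1/\eta'$ is polynomial in $p$. So a polynomial $n_0$ makes the failure probability at most $2^{-p}$. On the complementary event, (R1) applies to the replicate. This proves Theorem \ref{boot}. \qed

\end{document}
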